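\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Py}{\mathbb{P}_{\varphi}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rmax}{\mathbf{R}^{max}}
\newcommand{\ltlf}{\mathrm{LTL}_f}
\newcommand{\blam}{\boldsymbol{\lambda}}

\title{A Direct Proof of the Performance Guarantee for\\ Logically Constrained Partially Observable\\ Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
An agent acting on noisy observations may have to collect reward while meeting a temporal logic requirement with high probability. Kalagarla et al.\ address this problem with an exponentiated gradient algorithm, and their main theorem bounds the suboptimality and the constraint violation of its output. Their proof combines a sup-inf reformulation, weak duality, an external regret theorem, and a case analysis. We replace all four with one observation: whenever an iterate falls short, a multiplier grows by a corresponding factor, and no multiplier can exceed three times its initial value. A single chain of three inequalities gives all the bounds, for exact and approximate solvers and for every learning rate. The original statement needs one correction, because its learning rate is off by a factor equal to the bound on the multipliers. With that factor restored, we prove the theorem in full, with smaller constants. Without it, the statement fails on a three-state example.
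\end{abstract}

\section{Introduction}

Planning for an autonomous system usually involves both a performance measure and strict requirements. A hospital delivery robot, for instance, should save energy, but it must also stop at the pharmacy before the ward and keep out of sterile rooms, all while uncertain of its position. A partially observable Markov decision process (POMDP) describes such a robot, and finite linear temporal logic ($\ltlf$) \cite{degiacomo} describes its requirements.

Kalagarla et al.\ \cite{source}, extending \cite{uai}, reduce this planning problem to $K$ unconstrained POMDPs. Their \texttt{EG-CPOMDP} algorithm prices the constraints with multipliers of total size at most $B$, updates the prices multiplicatively, and returns the uniform mixture of the policies it finds. Their main theorem \cite[Theorem 2]{source} states that this mixture is nearly optimal and nearly feasible, and \cite[Theorem 3]{source} extends it to approximate solvers.

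The proof in \cite{source} has several layers. It introduces two sup-inf problems and a dual problem. Weak duality, a best response to the averaged multiplier, and a regret theorem \cite[Corollary 5.7]{hazan} show that the mixture nearly solves one of these problems. A lemma with two cases converts this into the desired bounds. A second chain of estimates then treats approximate solvers.

We show that the bounds can be read directly from the update rule. This paper contributes the following. (i) We prove the guarantee for every learning rate by telescoping the logarithm of one multiplier (Theorem~\ref{main}). The whole argument is in Appendix~\ref{app:main}. It uses none of the layers above, and its only outside tool is Taylor's theorem. (ii) We obtain both theorems of \cite{source} by substitution, once their learning rate is scaled to match their update rule (Theorem~\ref{tuned}). (iii) We show that the statement is false without this scaling (Theorem~\ref{counter}).

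\section{Related Work}

The closest analyses are those of Agarwal et al.\ \cite{agarwal} for fair classification and Le et al.\ \cite{le} for batch policy learning. Both run exponentiated gradient (EG) \cite{kivinen} on bounded multipliers against a best response, and we use their device of an extra slack coordinate. In particular, \cite[Theorem 1]{agarwal} gives an error term of the same form as ours, so the convergence rate is not new. Like \cite{source}, both papers pass from a regret bound to an approximate solution of a Lagrangian game, and from there to optimality and feasibility. Recent work on learning in constrained POMDPs also relies on regret and duality \cite{zaccaria}.

The ingredients of our proof are classical; see \cite{arora} for a survey of multiplicative weights. The quantity we telescope is the relative entropy potential of Freund and Schapire \cite{freund}, taken at a point mass. Our Taylor estimate is the usual proof of Hoeffding's lemma \cite{hoeffding}. Comparing each iterate directly with an unknown feasible solution goes back at least to Young's analysis of packing and covering \cite{young}. The same comparison drives the drift-plus-penalty method \cite{neely}, which also bounds violations by the size of the multipliers, although its updates are additive.

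Our contribution is to combine these ingredients so that the intermediate results are no longer needed. We insert the feasible policy inside the exponent, before expanding. The first-order term is then exactly the quantity that the solver controls, and the second-order term involves neither the thresholds nor the estimation errors.

\section{Preliminaries}

\subsection{Labeled POMDPs and Policies}

We work in the model of \cite{source}. A labeled POMDP $\mathscr{M}$ has finite state, action, and observation spaces, and each state $s$ carries a set $\ell(s)$ of atomic propositions. The state and action at time $t$ are $S_t$ and $U_t$. The horizon $T$ is either independent of the process or a stopping time for the agent's information.

A pure policy chooses each action as a function of the observations and actions so far. A mixed policy $\mu$ is a finitely supported distribution over pure policies, sampled once at the start. Given objective rewards $r^o_t$ and constraint rewards $r^c_t$, write
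\begin{equation*}
\R_x(\mu)=\mathbb{E}_\mu\Big[\sum_{t=0}^T r^x_t(S_t,U_t)\Big],\qquad x\in\{o,c\}.
\end{equation*}
As in \cite{source}, these expectations are taken to be finite. We set $\Rmax_o=\sup_\mu\R_o(\mu)$.

\begin{assumption}[{\cite[Assumption 1]{source}}]\label{bounded}
The expected horizon is uniformly bounded over pure policies $\pi$, and $0\le\R_c(\pi)\le\Rmax_c$ for all of them.
\end{assumption}

\subsection{Specifications and Automata}

An $\ltlf$ formula $\varphi$ defines a set of finite words, and some deterministic finite automaton accepts exactly this set \cite{degiacomo,zhu}. Let $q_0$, $\tau$, and $F$ be its initial state, transition function, and accepting set. We write $\Py(\mu)$ for the probability under $\mu$ that the word $\ell(S_0)\cdots\ell(S_T)$ satisfies $\varphi$. Conditioning on the sampled pure policy shows that $\R_o$, $\R_c$, and $\Py$ are affine in $\mu$.

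\section{Problem Formulation and Solution Strategy}

Given thresholds $\rho$ and $1-\delta$, define the margins
\begin{equation*}
g^c(\mu)=\R_c(\mu)-\rho,\qquad g^f(\mu)=\Py(\mu)-1+\delta.
\end{equation*}
We add the trivial margin $g^0\equiv0$ and put $I=\{0,c,f\}$. A policy is \emph{feasible} if all its margins are nonnegative. The planning problem is
\begin{equation}\tag{P1}\label{problem}
\R^*=\sup\{\R_o(\mu):\mu\text{ is feasible}\},
\end{equation}
with $\sup\emptyset=-\infty$. Let $G=\max\{\Rmax_c,1\}$. By Assumption~\ref{bounded}, any two policies satisfy
\begin{equation}\label{range}
|g^i(\mu)-g^i(\nu)|\le G,\qquad i\in I.
\end{equation}

The strategy of \cite{source} is to maximize repeatedly the Lagrangian
\begin{equation}\label{lagr}
L(\mu,\blam)=\R_o(\mu)+\sum_{i\in I}\lambda^i g^i(\mu).
\end{equation}
For this purpose, the state is extended by an unobserved component with $Q_0=q_0$ and $Q_{t+1}=\tau(Q_t,\ell(S_t))$. This component does not affect the original states, observations, rewards, or horizon, and $Q_{T+1}\in F$ exactly when the run satisfies $\varphi$. The resulting product POMDP $\mathscr{M}^\times$ therefore has the same policies and the same $\R_o$ and $\R_c$ as $\mathscr{M}$, while $\Py$ is the expectation of the terminal reward $\mathbf{1}_F(Q_{T+1})$. Thus maximizing \eqref{lagr} is an unconstrained problem on $\mathscr{M}^\times$.

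\section{A Direct Approach to the Performance Guarantee}

Algorithm~\ref{alg} restates \cite[Algorithm 1]{source}, with the unused budget $\lambda^0_k=B-\lambda^c_k-\lambda^f_k$ displayed as a third multiplier. Eliminating $\lambda^0_k$ turns the denominator of the update into
\begin{equation*}
B+\lambda^f_k(e^{-\eta\hat g^f_k}-1)+\lambda^c_k(e^{-\eta\hat g^c_k}-1),
\end{equation*}
which is the form used there. The three multipliers are always positive and sum to $B$.

\begin{algorithm}[t]
\caption{\texttt{EG-CPOMDP} \cite{source}}\label{alg}
\begin{algorithmic}
\STATE Given $B>0$, $\eta>0$, $K\ge1$, set $\lambda^i_1=B/3$ for $i\in I$
\FOR{$k=1,\dots,K$}
\STATE Obtain $\mu_k$ from a solver for $\sup_\mu L(\mu,\blam_k)$
\STATE Obtain estimates $\hat g^c_k,\hat g^f_k$ of $g^c(\mu_k),g^f(\mu_k)$; set $\hat g^0_k=0$
\STATE $\displaystyle\lambda^i_{k+1}\leftarrow B\,\frac{\lambda^i_k e^{-\eta\hat g^i_k}}{\sum_{j\in I}\lambda^j_k e^{-\eta\hat g^j_k}}$ for $i\in I$
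\ENDFOR
\STATE Return $\bar\mu=\frac1K\sum_{k=1}^K\mu_k$
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{oracle}
For every iteration $k$, policy $\mu$, and $i\in I$,
\begin{align}
L(\mu,\blam_k)-L(\mu_k,\blam_k)&\le\epsilon_{bp},\label{solver}\\
|\hat g^i_k-g^i(\mu_k)|&\le\epsilon_{est}/(2B).\label{estimator}
\end{align}
\end{assumption}

This is \cite[Assumption 3]{source}, required only along the iterates. The exact setting \cite[Assumption 2]{source} is the case $\epsilon_{bp}=\epsilon_{est}=0$.

The idea is to give each policy three scores, $\R_o+Bg^i$ for $i\in I$. With $\epsilon_1=\eta BG^2/2+\epsilon_{bp}+\epsilon_{est}$, we will see that
\begin{equation*}
\R_o(\mu_k)+Bg^i(\mu_k)\ge\R^*-\epsilon_1-\frac B\eta\log\frac{\lambda^i_{k+1}}{\lambda^i_k}.
\end{equation*}
A score can thus fall below $\R^*-\epsilon_1$ only if its multiplier grows. That multiplier starts at $B/3$ and never exceeds $B$, so the logarithms sum to at most $\log3$. This gives the following result. All proofs appear after the references.

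\begin{theorem}\label{main}
Suppose Assumptions \ref{bounded} and \ref{oracle} hold. For any $\eta>0$, let
\begin{equation}\label{eps}
\epsilon=\frac{B\log3}{\eta K}+\frac{\eta BG^2}{2}+\epsilon_{bp}+\epsilon_{est}.
\end{equation}
Then the output of Algorithm~\ref{alg} obeys
\begin{align}
\R_o(\bar\mu)&\ge\R^*-\epsilon,\label{bo}\\
\R_c(\bar\mu)&\ge\rho-\frac{\Rmax_o-\R^*+\epsilon}{B},\label{bc}\\
\Py(\bar\mu)&\ge1-\delta-\frac{\Rmax_o-\R^*+\epsilon}{B}.\label{bf}
\end{align}
\end{theorem}

We now specialize the learning rate. Define
\begin{equation*}
\eta_0=\sqrt{\frac{\log3}{2KB^2G^2}},\qquad\kappa=G\sqrt{\frac{2\log3}{K}}.
\end{equation*}
Theorems 2 and 3 of \cite{source} prescribe the rate $\eta_0$ and assert \eqref{bo}--\eqref{bf} with
\begin{equation}\label{claimed}
\epsilon=2B\kappa+\epsilon_{bp}+2\epsilon_{est}.
\end{equation}
The rate $\eta_0$ is tuned for EG on the unit simplex, that is, for the variable $\blam/B$. The gradient of $L$ in that variable has entries $Bg^i$, so the matching exponent is $-\eta_0B\hat g^i_k$. The update in \cite{source} has no factor $B$ in its exponent. The intended tuning therefore corresponds to $\eta=B\eta_0$ in Algorithm~\ref{alg}. We treat both readings.

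\begin{theorem}[{Theorems 2 and 3 of \cite{source}, corrected}]\label{tuned}
Suppose Assumptions \ref{bounded} and \ref{oracle} hold.

(i) If $\eta=B\eta_0$, then \eqref{bo}--\eqref{bf} hold with $\epsilon=\frac54B\kappa+\epsilon_{bp}+\epsilon_{est}$. Hence they hold with \eqref{claimed} for all $B>0$ and $K\ge1$.

(ii) If $\eta=\eta_0$, then \eqref{bo}--\eqref{bf} hold with $\epsilon=(B^2+\frac14)\kappa+\epsilon_{bp}+\epsilon_{est}$. Hence they hold with \eqref{claimed} whenever $|B-1|\le\sqrt3/2$.
\end{theorem}

\begin{remark}
The regret theorem used in \cite{source} needs the gradient bound $|\hat g^i_k|\le G$. The assumptions do not imply this bound when the estimates are inexact or $\rho<0$. Our proof needs only \eqref{range}, so it covers these cases too. It also does not require any supremum to be attained.
\end{remark}

\begin{remark}
Apart from Assumption~\ref{oracle}, the proof uses only \eqref{range} and the fact that rewards and margins are affine. It therefore applies to the mixed team policies in the multi-agent model of \cite[Section VI]{source}. With $m$ constraints and initial multipliers $B/(m+1)$, the only change is that $\log3$ becomes $\log(m+1)$.
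\end{remark}

\section{Example}

A single decision is enough to show that the correction is needed. Let $T=1$. From the initial state $s_0$, action $u_+$ leads to an absorbing state $s_+$, and action $u_-$ leads to an absorbing state $s_-$. The specification is ``eventually $a$,'' where $a$ holds only at $s_+$. Taking $u_-$ at $s_0$ earns objective reward $\alpha B$, with $\alpha>0$. All other objective rewards and all constraint rewards are zero. We take $\rho=0$ and $G=1$.

\begin{theorem}\label{counter}
Run Algorithm~\ref{alg} on this model with an exact solver, exact estimates, and $\eta=\eta_0$. Let $\epsilon=2B\kappa$, as in \eqref{claimed}.

(i) If $B\ge5$, $K=100$, $\delta=0$, and $\alpha=0.7$, then \eqref{bf} fails.

(ii) If $B\ge24$ is an integer, $K=B^2$, $\delta=1/2$, and $\alpha=1/4$, then \eqref{bo} fails. In fact, $\R^*-\R_o(\bar\mu)>B^2\kappa/12$.
\end{theorem}

In both cases, the multiplier moves too slowly for the solver ever to change its action. Part (ii) also shows that the order $B^2$ in Theorem~\ref{tuned}(ii) cannot be lowered. We have not determined the exact set of $B$ for which the uncorrected statement holds. The experiments reported in \cite{source} treat $\eta$ as a hyperparameter and are unaffected.

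\section{Conclusions}

We derived the optimality and feasibility guarantees of \texttt{EG-CPOMDP} from a one-step estimate on the logarithm of a multiplier. The same estimate handles the objective, both constraints, and inexact subroutines. It also makes the dependence on the learning rate explicit, and it yields the bounds of \cite{source} for every $B$ once the rate stated there is multiplied by $B$.

\begin{thebibliography}{99}

\bibitem{degiacomo} G. De Giacomo and M. Y. Vardi, ``Linear temporal logic and linear dynamic logic on finite traces,'' in \emph{Proc. IJCAI}, 2013.

\bibitem{source} K. C. Kalagarla, D. Kartik, D. Shen, R. Jain, A. Nayyar, and P. Nuzzo, ``Optimal control of logically constrained partially observable and multiagent Markov decision processes,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 263--277, 2025. Statements and numbering are cited from arXiv:2305.14736.

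\bibitem{uai} K. C. Kalagarla et al., ``Optimal control of partially observable Markov decision processes with finite linear temporal logic constraints,'' in \emph{Proc. UAI}, PMLR vol. 180, 2022, pp. 949--958.

\bibitem{hazan} E. Hazan, ``Introduction to online convex optimization,'' \emph{Found. Trends Optim.}, vol. 2, pp. 157--325, 2016.

\bibitem{agarwal} A. Agarwal, A. Beygelzimer, M. Dud\'ik, J. Langford, and H. Wallach, ``A reductions approach to fair classification,'' in \emph{Proc. ICML}, 2018. arXiv:1803.02453.

\bibitem{le} H. M. Le, C. Voloshin, and Y. Yue, ``Batch policy learning under constraints,'' in \emph{Proc. ICML}, 2019. arXiv:1903.08738.

\bibitem{kivinen} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Inf. Comput.}, vol. 132, pp. 1--63, 1997.

\bibitem{zaccaria} V. Zaccaria, P. Jordan, T. Ni, G. A. Susto, and M. Kamgarpour, ``Finite-time guarantees for constrained reinforcement learning under partial observability,'' arXiv:2610.21548, 2026.

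\bibitem{arora} S. Arora, E. Hazan, and S. Kale, ``The multiplicative weights update method: A meta-algorithm and applications,'' \emph{Theory Comput.}, vol. 8, pp. 121--164, 2012.

\bibitem{freund} Y. Freund and R. E. Schapire, ``Adaptive game playing using multiplicative weights,'' \emph{Games Econ. Behav.}, vol. 29, pp. 79--103, 1999.

\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, pp. 13--30, 1963.

\bibitem{young} N. E. Young, ``Randomized rounding without solving the linear program,'' in \emph{Proc. SODA}, 1995. arXiv:cs/0205036.

\bibitem{neely} M. J. Neely, ``A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs,'' arXiv:1412.0791, 2014.

\bibitem{zhu} S. Zhu, L. M. Tabajara, J. Li, G. Pu, and M. Y. Vardi, ``Symbolic LTLf synthesis,'' in \emph{Proc. IJCAI}, 2017.

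\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{main}}\label{app:main}

If \eqref{problem} is infeasible, then $\R^*=-\infty$ and there is nothing to prove. Otherwise, fix a feasible policy $\nu$ and an index $i\in I$. At iteration $k$, put
\begin{equation*}
d_j=g^j(\nu)-g^j(\mu_k),\qquad h(s)=\log\sum_{j\in I}\frac{\lambda^j_k}{B}e^{sd_j}.
\end{equation*}
The update rule gives
\begin{align*}
\frac B\eta\log\frac{\lambda^i_k}{\lambda^i_{k+1}}
&=\frac B\eta\log\sum_{j\in I}\frac{\lambda^j_k}{B}e^{\eta(\hat g^i_k-\hat g^j_k)}\\
&\stackrel{a}{\le}Bg^i(\mu_k)+\frac B\eta h(\eta)+\epsilon_{est}\\
&\stackrel{b}{\le}Bg^i(\mu_k)+\sum_{j\in I}\lambda^j_kd_j+\frac{\eta BG^2}{2}+\epsilon_{est}\\
&\stackrel{c}{\le}Bg^i(\mu_k)+\R_o(\mu_k)-\R_o(\nu)+\epsilon_1,
\end{align*}
where $\epsilon_1=\eta BG^2/2+\epsilon_{bp}+\epsilon_{est}$.

Step $(a)$ uses $\hat g^i_k-\hat g^j_k\le g^i(\mu_k)+d_j+\epsilon_{est}/B$, which follows from \eqref{estimator} and $g^j(\nu)\ge0$. Step $(b)$ is Taylor's theorem. Indeed, $h(0)=0$, $h'(0)=\sum_j\lambda^j_kd_j/B$, and $h''(s)$ is the variance of $d_j$ under probabilities proportional to $\lambda^j_ke^{sd_j}$, which is at most $G^2$ by \eqref{range}. Step $(c)$ is \eqref{solver} with $\mu=\nu$.

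Now average over $k=1,\dots,K$. The left side telescopes to $\frac{B}{\eta K}\log(\lambda^i_1/\lambda^i_{K+1})\ge-\frac{B\log3}{\eta K}$. The right side is affine in $\mu_k$. Taking the supremum over feasible $\nu$, we obtain
\begin{equation*}
\R_o(\bar\mu)+Bg^i(\bar\mu)\ge\R^*-\epsilon.
\end{equation*}
For $i=0$, this is \eqref{bo}. For $i=c$ and $i=f$, it gives \eqref{bc} and \eqref{bf}, since $\R_o(\bar\mu)\le\Rmax_o$. \hfill$\square$

\section{Proof of Theorem \ref{tuned}}

The first two terms of \eqref{eps} equal $B\kappa$ and $B\kappa/4$ when $\eta=B\eta_0$. They equal $B^2\kappa$ and $\kappa/4$ when $\eta=\eta_0$. Finally, $B^2+\frac14\le2B$ is equivalent to $(B-1)^2\le\frac34$. \hfill$\square$

\section{Proof of Theorem \ref{counter}}

In this model, $\R_o(\mu)=\alpha B(1-\Py(\mu))$, so $\Rmax_o=\alpha B$ and $\R^*=\alpha B\delta$. The Lagrangian is affine in $\Py(\mu)$ with slope $\lambda^f-\alpha B$. An exact solver must therefore choose $u_-$ if $\lambda^f_k<\alpha B$, and $u_+$ if $\lambda^f_k>\alpha B$. Since $g^0=g^c=0$, the update rule gives
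\begin{equation*}
\lambda^f_k=\frac{B}{1+2e^{x_k}},\qquad x_k=\eta_0\sum_{l<k}g^f(\mu_l).
\end{equation*}

(i) Here $g^f\ge-1$, so for all $k\le K$,
\begin{equation*}
-x_k\le\eta_0K=\frac{\sqrt{50\log3}}{B}<1.5<\log\frac{14}{3}.
\end{equation*}
Hence $\lambda^f_k<0.7B$, the solver always chooses $u_-$, and $\Py(\bar\mu)=0$. However, the right side of \eqref{bf} is $0.3-2\kappa$, which is positive because $\kappa=\sqrt{2\log3}/10<0.149$.

(ii) Here $g^f\le1/2$, so for all $k\le K$,
\begin{equation*}
x_k\le\frac{\eta_0K}{2}=\frac12\sqrt{\frac{\log3}{2}}<0.4<\log\frac32.
\end{equation*}
Hence $\lambda^f_k>B/4$, the solver always chooses $u_+$, and $\R_o(\bar\mu)=0$. Since $B\kappa=\sqrt{2\log3}<3/2$ and $B\ge24$,
\begin{equation*}
\R^*-\R_o(\bar\mu)=\frac B8>\frac{B^2\kappa}{12}\ge2B\kappa,
\end{equation*}
so \eqref{bo} fails. \hfill$\square$

\end{document}
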